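# What a Social Radar Can Identify When Interactions Are Correlated in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Social Radar of Wai, Scaglione and Leshem infers a trust network from the opinions induced by stubborn agents. It does not need to know when interactions occur, but it assumes that they are independent over time. We determine what can be learned when they are merely stationary. If the stubborn agents exert a constant influence chosen from a finite set, the transitive closure is the only identifiable feature of the social graph. If their influence can be tuned in $(0,\epsilon]$, the mean trust matrix is identifiable. Accuracy $\delta$ on $n$ agents then costs $\delta^{-\kappa}\log n$ snapshots, up to powers of $\log(1/\delta)$, with the sharp exponent
$$\kappa=\pi\big/\arcsin\tfrac{\epsilon}{2-\epsilon}.$$
If instead they speak in coded pulses, the optimal order $\delta^{-2}\log n$ is attained, still without time stamps on the observations.

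## I. Introduction

Online platforms make it easy to sample what people think, but hard to see who persuaded whom. Wai, Scaglione and Leshem [1], [2] proposed to recover this information by inserting *stubborn agents* into a DeGroot network [3]. Their *Social Radar* averages noisy snapshots of the opinions and solves a regression problem for the trust weights. Its attraction is that neither the interactions nor the snapshots need to be timed.

The method nevertheless rests on an assumption about timing: successive trust matrices are constant or i.i.d. The same holds for later identification results for gossip and voter models [4]–[6]; see the survey [7]. Human communication, however, comes in bursts and chains of replies. Such correlations are known to change diffusion speeds, steady states and consensus values [8]–[10]. Those works study the forward problem. This paper asks the inverse question: *which features of the social system can the radar identify, and at what cost, if the temporal dependence is unknown?* To our knowledge, this question has not been studied.

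We give three answers.

1. With steady probes of finitely many strengths, one can learn who can reach whom and nothing else about the graph. This holds even if the entire distribution of a snapshot is known (Theorem III.2).
2. With steady probes of tunable strength, the mean trust matrix is identifiable. We determine the minimax number of snapshots up to logarithmic factors in the accuracy (Theorem III.3). When the stubborn agents receive at most 10% of the trust, the exponent of $1/\delta$ is about 60.
3. With pulsed probes the exponent is 2 at every strength. The graph is recovered even if the trust in the probes is unknown and correlated with the interactions (Theorem IV.1).

The positive results require no sparsity, connectivity or mixing assumption.

Several tools come from elsewhere. Obtaining sharp statistical exponents from extremal problems for analytic functions follows work on population recovery [11], [12]. The stability of analytic continuation is classical [13], and our extrapolation formula is a sinc series with a Gaussian multiplier [14]. The pulsed scheme is inspired by two-pulse correlation experiments, which measure fast processes with slow detectors [15]. The main new ingredient is a construction that turns a polynomial into two social systems with different graphs and nearly the same snapshots.

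**Notations:** $\mathbf e_i$ is the $i$th unit vector, $\mathbf 1$ is the all-ones vector, and $\mathrm{Diag}(\cdot)$ forms a diagonal matrix. A *random sign* is uniform on $\{-1,1\}$. The positive constants $c,C$ may change from line to line and depend only on the parameters $\epsilon,\sigma,\gamma$ introduced below.

## II. System Model

There are $n\ge3$ ordinary agents, whose opinions $\mathbf x(t)\in[-1,1]^n$ evolve by
$$\mathbf x(t+1)=\mathbf D(t)\mathbf x(t)+\boldsymbol\Lambda(t)\mathbf u(t),\qquad \mathbf D(t)=(\mathbf I-\boldsymbol\Lambda(t))\mathbf A(t).\tag{1}$$
The row-stochastic matrix $\mathbf A(t)$ describes the exchanges among these agents. The diagonal matrix $\boldsymbol\Lambda(t)$ has entries in $[0,1]$ and gives their trust in the stubborn agents. The entry $u_i(t)\in[-1,1]$ is the stubborn opinion, or mixture of stubborn opinions, heard by agent $i$.

Every system of the block form in [1] can be written as (1). Two stubborn agents with opinions $\pm1$ produce any input in $\{-1,1\}^n$ by choosing whom to address, in the spirit of [2, Remark 4]. Our algorithms use only such inputs, while our lower bounds allow any number of stubborn agents.

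**Assumption II.1.** The *trust process* $(\mathbf A(t))_{t\in\mathbb Z}$ is stationary. Its law is otherwise arbitrary and unknown.

The objects to be identified are the mean trust matrix and the social graph,
$$\overline{\mathbf A}=\mathbb E\,\mathbf A(0),\qquad G=\{(i,j):i\ne j,\ \overline A_{ij}>0\}.$$
The process is *$\delta$-separated* if $\overline A_{ij}\ge\delta$ for all $(i,j)\in G$.

The steady state of (1) is
$$\mathbf x(t+1)=\sum_{k\ge0}\mathbf D(t)\cdots\mathbf D(t-k+1)\,\boldsymbol\Lambda(t-k)\mathbf u(t-k).\tag{2}$$
Since $\boldsymbol\Lambda(t)\mathbf 1=\mathbf 1-\mathbf D(t)\mathbf 1$, telescoping shows that the absolute values of the terms sum to at most 1 in each coordinate. Expectations may therefore be taken term by term. For the steady and pulsed probes below, the products of the matrices $\mathbf D$ tend to zero almost surely. Hence (2) is the limit from any initial state in the remote past.

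**Assumption II.2.** The radar runs $N$ discussions, each with an independent copy of the trust process. It may choose its probes using the results of earlier discussions. From each discussion it receives one *snapshot* $\mathbf y=\mathbf x(0)+\mathbf n$, with independent noise $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$.

This also describes sparse sampling of a long discussion, as in [1]. Under an ergodic trust process and a constant probe, take finitely many snapshots at independent uniform times in a window. By the ergodic theorem, they become independent draws of $\mathbf y$ as the window grows.

## III. Steady Stubborn Agents

A probe is *steady* if $\boldsymbol\Lambda=\mathrm{Diag}(\epsilon_1,\dots,\epsilon_n)$ and $\mathbf u$ are constant during a discussion. We call the numbers $\epsilon_i\in(0,1)$ its *powers*. Put $\mathbf M_0=\mathbf I$ and $\mathbf M_k=\mathbb E\{\mathbf A(k)\cdots\mathbf A(1)\}$. Equation (2) gives the following.

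**Observation III.1.** If all powers equal $1-z$, then $\mathbb E\,\mathbf y=\mathbf H(z)\mathbf u$, where
$$\mathbf H(z)=(1-z)\sum_{k\ge0}z^k\mathbf M_k.\tag{3}$$

In the i.i.d. case $\mathbf M_k=\overline{\mathbf A}^k$, so $(\mathbf I-z\overline{\mathbf A})\mathbf H(z)=(1-z)\mathbf I$. This is the regression equation of [1]. It fails for correlated interactions.

### A. Identifying the Social System

Our first result shows that no other processing of the same snapshots can repair the failure. For $\gamma\in(0,1]$, let $\mathcal P_\gamma$ be the class of ergodic trust processes with $A_{ii}(t)\ge1-\gamma$ for all $i,t$. For small $\gamma$, no single exchange changes an opinion by much.

**Theorem III.2.** *Fix $\gamma\in(0,1]$, $\sigma\ge0$ and a finite nonempty set $\mathcal E\subset(0,1)$. Suppose that the law of a snapshot is known for every steady probe with powers in $\mathcal E$. A function of $G$ is determined by these laws on $\mathcal P_\gamma$ if and only if it depends only on the transitive closure of $G$.*

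The same limitation applies to estimators that use only mean opinions when the probes are i.i.d. in time and independent of $\mathbf A$. By (2), these means equal those of a steady probe with power matrix $\mathbb E\boldsymbol\Lambda(0)$.

A continuum of powers restores identifiability, because (3) is analytic in $z$. The next theorem gives the cost. For $\epsilon\in(0,1)$ define
$$w=\frac{\epsilon}{2-\epsilon},\qquad \varphi=\arcsin w,\qquad \theta=\frac\pi2-\varphi,\qquad \kappa=\frac\pi\varphi .$$

**Theorem III.3.** *Fix $\epsilon\in(0,1)$, $\sigma>0$ and $\gamma\in(0,1]$. Consider radars that use steady probes with powers of their choice in $(0,\epsilon]$. The following hold for all $n\ge3$ and $0<\delta\le c$.*

1. *For every $\rho\in(0,1)$ there is a nonadaptive radar with*
$$N\le C\,\delta^{-\kappa}\log^{\kappa-2}(1/\delta)\,\log(n/\rho)$$
*that achieves $\max_{i,j}|\hat A_{ij}-\overline A_{ij}|\le\delta$ with probability at least $1-\rho$, for every stationary trust process.*

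2. *Suppose a radar, adaptive or not, outputs $G$ with probability at least $2/3$ for every $\delta$-separated process in $\mathcal P_\gamma$. Then*
$$N\ge c\,\delta^{-\kappa}\log^{-5\kappa/2}(1/\delta)\,\log n .$$

An estimate of accuracy $\delta/3$ reveals a $\delta$-separated graph. Thus $\kappa$ is the exact exponent both for estimating the weights and for recovering the graph.

The number $2/\kappa$ is the harmonic measure of the slit $[1-\epsilon,1]$ in the unit disk, seen from the origin [16]. The radar measures (3) on that slit, whereas $\overline{\mathbf A}$ is read off at the origin. The proof does not rely on this interpretation.

### B. Proof of Theorem III.2

The construction uses three agents. Agent 2 listens to agent 3 on one of two schedules, which lead to the same final opinion. Agent 1 sometimes imitates the last update of agent 2. That update involves agent 3 under only one of the schedules.

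Call a real polynomial $p(z)=\sum_{k=0}^Lp_kz^k$, $L\ge1$, *admissible* if
$$p(1)=0,\qquad 0<p(0)\le\tfrac12,\qquad \textstyle\sum_k|p_k|\le2 .$$
Its positive and negative coefficients have the same total mass $\ell\le1$. For $0\le k\le L$ set
$$\mu_k^\pm=\gamma\big(\max\{\pm p_k,0\}+(1-\ell)1_{\{k=L\}}\big),\qquad a_k^\pm=\frac{\mu_k^\pm}{1-\sum_{l<k}\mu_l^\pm}.$$
The quotient $0/0$ can occur only when $\gamma=1$, and is read as 1. Each sequence $\mu^\pm$ has sum $\gamma$, so $\mu_k^\pm\le a_k^\pm\le\gamma$. Moreover,
$$\mu_k^+-\mu_k^-=\gamma p_k,\quad a_0^+=\gamma p(0),\quad a_0^-=0,\quad \prod_{l<k}(1-a_l^\pm)=1-\sum_{l<k}\mu_l^\pm,\tag{4}$$
where the last identity holds for $k\le L+1$ by induction.

An *episode* of type $(\pm,\chi)$, with $\chi\in\{0,1\}$, is a sequence of $L+1$ trust matrices. Its steps are numbered by a countdown $k=L,\dots,0$.

- In step $k$, row 2 is $(1-a_k^\pm)\mathbf e_2^T+a_k^\pm\mathbf e_3^T$.
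- If $\chi=1$, then in step 0 row 1 is $(1-\gamma)\mathbf e_1^T$ plus $\gamma$ times row 2.
- All other rows are those of $\mathbf I$.

Agent 1 listens to agent 3 only in type $(+,1)$.

**Lemma III.4.** *Fix a steady probe and put $r_i=1-\epsilon_i$. Run episodes of types $(+,\chi)$ and $(-,\chi)$ from states $\mathbf x$ and $\mathbf x'$ with $x_3=x_3'$. The final states differ in the sup norm by at most $\max\{\|\mathbf x-\mathbf x'\|_\infty,|d|\}$, where*
$$d=(u_3-u_2)\,p(r_2)+r_3^L(x_3-u_3)\,p(r_2/r_3).\tag{5}$$

*Proof:* At the start of step $k$, agent 3 holds $x_3^{(k)}=u_3+r_3^{L-k}(x_3-u_3)$ in both runs. Let $\nu^\pm$ be row 2 of step 0 applied to the state at the start of that step. Unrolling (1) and using (4) gives
$$\nu^+-u_2=\sum_{k=0}^L\mu_k^+r_2^k\,(x_3^{(k)}-u_2)+(1-\gamma)r_2^L(x_2-u_2),$$
and likewise for $\nu^-$. Hence
$$\nu^+-\nu^-=\gamma d+(1-\gamma)r_2^L(x_2-x_2'),$$
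which obeys the claimed bound.

Agent 2 ends at $r_2\nu^\pm+\epsilon_2u_2$. If $\chi=1$, the final difference at agent 1 is
$$r_1\big[(1-\gamma)r_1^L(x_1-x_1')+\gamma(\nu^+-\nu^-)\big],$$
which also obeys the bound. In every other case, the difference at agent $i$ is multiplied by $r_i^{L+1}$. **Q.E.D.**

We use two laws for the type:

- **Law 0:** $(-,1)$ or $(+,0)$, each with probability $1/2$.
- **Law 1:** $(+,1)$ or $(-,0)$, each with probability $1/2$.

To form a trust process, we concatenate i.i.d. blocks of a fixed length, each ending with an episode, and shift time by a uniform random phase. The result is stationary and ergodic.

*The coupling.* Under either law, the sign is a fair coin, $\chi$ is a fair coin, and each of them determines the type. We may therefore couple the two processes so that:

- they have the same phase;
- every block completed before the snapshot has the same $\chi$ in both, and hence opposite signs;
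- the block in progress has the same sign in both.

The block in progress has not yet executed step 0. The matrices it has applied are therefore identical in the two processes. Such steps do not increase the sup-norm distance between the states.

*Necessity.* Let $G$ contain $(1,2)$ and $(2,3)$. Choose a polynomial $p$ whose roots are the numbers $1-\epsilon'$ and $(1-\epsilon')/(1-\epsilon'')$, for $\epsilon',\epsilon''\in\mathcal E$. These roots are nonzero and include 1, so $p$ can be scaled to be admissible.

Let each block consist of a fixed stochastic matrix with graph $G$ and diagonal at least $1-\gamma$, followed by an episode. Laws 0 and 1 give processes in $\mathcal P_\gamma$ with graphs $G$ and $G\cup\{(1,3)\}$.

For every permitted probe, $d=0$ in (5). Start the coupled processes from the same state at a block boundary in the past. By Lemma III.4 they agree at each later boundary up to the snapshot, and hence at the snapshot. Letting the starting time tend to $-\infty$ shows that the two snapshot laws coincide.

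An identifiable function therefore takes the same value on $G$ and $G\cup\{(1,3)\}$. The labels were arbitrary, and repeatedly adding such shortcuts turns any graph into its transitive closure.

*Sufficiency.* For $1-z\in\mathcal E$, the snapshot laws determine $\mathbf H(z)$. Let $i\ne j$. By (3), $H_{ij}(z)>0$ if $(i,j)\in G$, and $H_{ij}(z)=0$ if $G$ has no path from $i$ to $j$. So $G$ and the graph of $\mathbf H(z)$ have the same transitive closure. **Q.E.D.**

### C. Proof of Theorem III.3

We need three lemmas, which are proved in the Appendix. The first extrapolates from the slit to the origin.

**Lemma III.5.** *For $\lambda\ge2/\varphi$ there are explicit points $z_l\in[1-\epsilon,1)$ and real weights $\beta_l$, $l\in\mathbb Z$, with $\|\beta\|_1\le Ce^{\lambda\theta}$, for which the following holds. Every $F(z)=(1-z)\sum_{k\ge0}m_kz^k$ with all $m_k\in[0,1]$ satisfies*
$$\Big|F(0)-\sum_l\beta_lF(z_l)\Big|\le C\lambda e^{-\lambda\varphi}.$$

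The second supplies a polynomial that is much smaller on the slit than at the origin.

**Lemma III.6.** *For $\lambda\ge2$ there is an admissible $p$, with $L=\lceil3\lambda^2\rceil$, such that*
$$p(0)\ge c\lambda^{-1/2}e^{-\lambda\varphi},\qquad \max_{[1-\epsilon,1]}|p|\le e^{-\lambda\pi/2}.$$

The third is a standard testing bound.

**Lemma III.7.** *Let $m=\lfloor n/3\rfloor$, and let systems $0,\dots,m$ have distinct graphs. Suppose that, under every available probe, the snapshot law of each system has Kullback–Leibler divergence at most $K$ from that of system 0. A radar that finds each graph with probability at least $2/3$ needs $N\ge(\log n)/(20K)$.*

*Upper bound.* Define
$$\mathbf F(z)=\frac{\mathbf H(z)-(1-z)\mathbf I}{z}=(1-z)\sum_{k\ge0}z^k\mathbf M_{k+1}.$$
Then $\mathbf F(0)=\overline{\mathbf A}$, and Lemma III.5 applies to each entry. Choose $\lambda$ by $e^{\lambda\varphi}=C_1\delta^{-1}\log(1/\delta)$. For a large enough constant $C_1$, the error in that lemma is at most $\delta/2$.

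In each discussion, draw an index $l$ with probability $|\beta_l|/\|\beta\|_1$. Set all powers to $1-z_l$, and let $\mathbf u$ consist of independent random signs. Record
$$\mathbf Z=\frac{\|\beta\|_1\,\mathrm{sgn}(\beta_l)}{z_l}\big(\mathbf y\mathbf u^T-(1-z_l)\mathbf I\big).$$
Let $\hat{\mathbf A}$ be the average of the $N$ records.

Observation III.1 gives $\mathbb E\,\mathbf Z=\sum_l\beta_l\mathbf F(z_l)$, so each entry has bias at most $\delta/2$. Each entry of $\mathbf Z$ is a bounded variable plus conditionally centered Gaussian noise. It is sub-Gaussian with variance proxy $\|\beta\|_1^2(4+\sigma^2)/(1-\epsilon)^2$. By a union bound, $N=C\|\beta\|_1^2\delta^{-2}\log(n/\rho)$ records suffice. Finally, $2\theta/\varphi=\kappa-2$, so
$$\|\beta\|_1^2\le C\big(\delta^{-1}\log(1/\delta)\big)^{\kappa-2}.$$

*Lower bound.* Take $p$ from Lemma III.6 and write $\eta=e^{-\lambda\pi/2}$. Split the agents into $m=\lfloor n/3\rfloor$ triples, leaving any remaining agents isolated. In each block, every triple runs one episode, with independent types. System 0 uses Law 0 in all triples. System $j\ge1$ differs only by using Law 1 in triple $j$. These systems lie in $\mathcal P_\gamma$ and have distinct graphs.

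Within a triple, the links $(2,3)$ and $(1,2)$ have mean weights at least $\gamma/(L+1)$ and $\gamma/(4(L+1))$, respectively. When the link $(1,3)$ is present, it has the smallest weight,
$$\frac{\gamma^2p(0)}{2(L+1)}\ge c_0\lambda^{-5/2}e^{-\lambda\varphi},$$
for a constant $c_0\in(0,1]$. For small $\delta$, choose $\lambda\ge2$ so that the right side equals $\delta$. All the systems are then $\delta$-separated, and $\lambda\le\varphi^{-1}\log(1/\delta)$.

Fix a steady probe with powers in $(0,\epsilon]$. Couple systems $j$ and 0 as in Section III-B on triple $j$, and identically elsewhere. Start both from $\mathbf u$ at a block boundary in the past.

Agent 3 of the triple always holds $u_3$. Since $r_2\in[1-\epsilon,1)$, equation (5) gives $|d|\le2\eta$. By Lemma III.4 and induction over blocks, the states at the snapshot differ by at most $2\eta$, and in only two coordinates. This persists as the starting time tends to $-\infty$. Joint convexity of the divergence now bounds the divergence between the snapshot laws by
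$$\frac{\mathbb E\|\mathbf x(0)-\mathbf x'(0)\|_2^2}{2\sigma^2}\le\frac{4\eta^2}{\sigma^2}.$$
Lemma III.7 yields
$$N\ge c\,e^{\lambda\pi}\log n=c\,\big(c_0\lambda^{-5/2}/\delta\big)^{\kappa}\log n .$$
The bound on $\lambda$ completes the proof. **Q.E.D.**

## IV. Pulsed Stubborn Agents

A message from a stubborn agent has two effects. It injects an opinion, and it erases part of the listener's current one. We now correlate the injection at one agent with the erasure at another, one step later. The mean opinion then records what passed between them during that step.

Let $b_i(t)\in[b,1]$, with $b>0$, be the trust that agent $i$ would give to a message at time $t$. Put $\boldsymbol\Delta(t)=\mathrm{Diag}(b_i(t))$. We assume only that $(\mathbf A(t),\boldsymbol\Delta(t))$ is jointly stationary, with an independent copy in each discussion.

A *pulsed probe* is specified by vectors $\mathbf s,\mathbf v\in\{-1,1\}^n$ and a lag $h\in\{1,2\}$. The stubborn agents share a private sequence of independent random signs $\xi(t)$. Agent $i$ is addressed at time $t$ exactly when $s_i\xi(t-h)=-1$, and then hears the opinion $v_i\xi(t)$. With $\mathbf S=\mathrm{Diag}(\mathbf s)$, this reads
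$$\boldsymbol\Lambda(t)=\tfrac12\boldsymbol\Delta(t)\big(\mathbf I-\xi(t-h)\mathbf S\big),\qquad \mathbf u(t)=\xi(t)\mathbf v .\tag{6}$$
The estimators below never use $\xi$.

**Theorem IV.1.** *Let $0<\delta\le1/2$ and $0<\rho<1$.*

1. *Take $h=1$, and draw the entries of $\mathbf s$ and $\mathbf v$ as independent random signs in each discussion. Then $\Gamma_{ij}=4\,\mathbb E\{y_is_iv_j\}$ satisfies*
$$b^2\,\overline A_{ij}\le\Gamma_{ij}\le(2/b)\,\overline A_{ij}.$$
*For a $\delta$-separated process, thresholding the sample version of $\Gamma_{ij}$ at $b^2\delta/2$ recovers $G$ with probability at least $1-\rho$, provided that*
$$N\ge128(1+\sigma^2)\,b^{-4}\delta^{-2}\log(n^2/\rho).$$

2. *Suppose that $b_i(t)\equiv\epsilon$ is known. Take $\mathbf s=\mathbf 1$ and $\mathbf v$ as above, and write $\mathbb E_h$ for expectation at lag $h$. Then*
$$\overline{\mathbf A}=\frac4{\epsilon^2}\big(\mathbb E_1\{\mathbf y\mathbf v^T\}-\mathbb E_2\{\mathbf y\mathbf v^T\}\big).\tag{7}$$
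*With at least $64(1+\sigma^2)\epsilon^{-4}\delta^{-2}\log(2n^2/\rho)$ snapshots per lag, the sample version has entrywise error at most $\delta$ with probability at least $1-\rho$.*

3. *Whatever probes it uses, a radar needs $N\ge\sigma^2\delta^{-2}(\log n)/40$ to recover every $\delta$-separated graph with probability at least $2/3$. This holds even for constant $\mathbf A(t)$.*

### A. Proof of Theorem IV.1

Put $\mathbf R(t)=(\mathbf I-\frac12\boldsymbol\Delta(t))\mathbf A(t)$. This matrix is nonnegative, with row sums at most $1-b/2$. By (6),
$$\mathbf D(t)=\mathbf R(t)+\tfrac12\xi(t-h)\boldsymbol\Delta(t)\mathbf S\mathbf A(t).$$
By (2) and stationarity,
$$\mathbb E\{\mathbf y\mid\mathbf s,\mathbf v\}=\sum_{k\ge0}\mathbb E\{\mathbf D(k)\cdots\mathbf D(1)\boldsymbol\Lambda(0)\,\xi(0)\mid\mathbf s\}\,\mathbf v .$$

We first average over $\xi$. The factors $\mathbf D(k),\dots,\mathbf D(1),\boldsymbol\Lambda(0)$ are affine in the distinct signs $\xi(k-h),\dots,\xi(-h)$. Only $\mathbf D(h)$ contains $\xi(0)$. The terms with $k<h$ therefore vanish, and the term with $k\ge h$ becomes
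$$\tfrac14\,\mathbf R(k)\cdots\mathbf R(h+1)\;\boldsymbol\Delta(h)\mathbf S\mathbf A(h)\;\mathbf R(h-1)\cdots\mathbf R(1)\;\boldsymbol\Delta(0)\mathbf v .\tag{8}$$

*Part 1.* Let $\mathbf Q=\mathbf I+\mathbf R(2)+\mathbf R(3)\mathbf R(2)+\cdots$, so that $1\le Q_{ii}\le2/b$. Summing (8) with $h=1$ gives
$$\mathbb E\{\mathbf y\mid\mathbf s,\mathbf v\}=\tfrac14\,\mathbb E\{\mathbf Q\boldsymbol\Delta(1)\mathbf S\mathbf A(1)\boldsymbol\Delta(0)\mid\mathbf s\}\,\mathbf v .$$
Multiply the $i$th coordinate by $4s_iv_j$ and average over the signs. This leaves
$$\Gamma_{ij}=\mathbb E\{Q_{ii}\,b_i(1)\,A_{ij}(1)\,b_j(0)\},$$
which proves both inequalities.

The variable $4y_is_iv_j$ is sub-Gaussian with variance proxy $16(1+\sigma^2)$. Each pair is thus misclassified with probability at most $\exp(-Nb^4\delta^2/(128(1+\sigma^2)))$. A union bound finishes this part.

*Part 2.* Here the expectation of (8) is $\frac{\epsilon^2}4(1-\epsilon/2)^{k-1}\mathbf M_k\mathbf v$. Hence
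$$\mathbb E_h\{\mathbf y\mathbf v^T\}=\frac{\epsilon^2}4\sum_{k\ge h}(1-\epsilon/2)^{k-1}\mathbf M_k .$$
Subtracting the two lags cancels every $\mathbf M_k$ with $k\ge2$ and gives (7). With $N'$ snapshots per lag, each entry of the estimate has variance proxy $32(1+\sigma^2)\epsilon^{-4}/N'$. A union bound gives the claim.

*Part 3.* Split the agents into triples. In system 0, agent 1 of each triple copies agent 2, and all other rows are those of $\mathbf I$. In system $j$, agent 1 of triple $j$ instead gives weight $1-\delta$ to agent 2 and weight $\delta$ to agent 3.

Nobody listens to this agent. Under the same probes, the states therefore differ in one coordinate only, and by at most $2\delta$. Apply Lemma III.7 with $K=2\delta^2/\sigma^2$. **Q.E.D.**

**Remark IV.2.** The identities in parts 1 and 2 involve only the mean of each $y_i$ given the probe. They remain valid for time averages, and for reports that are outdated by unknown fixed delays. The stubborn agents need a clock that ticks at the time step of (1). They need not know in which steps the ordinary agents interact.

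## V. Numerical Results

The values in this section are computed directly from the formulas. The table compares the exponents of $1/\delta$. For steady probes, $\kappa\to2$ as $\epsilon\to1$, and $\kappa\sim2\pi/\epsilon$ as $\epsilon\to0$.

| Maximum power $\epsilon$ | 0.9 | 2/3 | 0.5 | 0.2 | 0.1 |
|---|---|---|---|---|---|
| Steady probes | 3.28 | 6 | 9.24 | 28.2 | 59.7 |
| Pulsed probes | 2 | 2 | 2 | 2 | 2 |

Our first example shows that simple relaying misleads the regression of [1]. Give each of three agents its own stubborn agent, with power $1/2$. On alternate steps, let agent 2 copy agent 3 and agent 1 copy agent 2. The mean opinions are
$$\bar x_3=u_3,\qquad \bar x_2=\tfrac58u_2+\tfrac38u_3,\qquad \bar x_1=\tfrac58u_1+\tfrac3{16}(u_2+u_3).$$
The regression has the exact solution
$$\bar x_1=\tfrac58u_1+\tfrac3{10}\bar x_2+\tfrac3{40}\bar x_3 .$$
It assigns a fifth of agent 1's trust in its peers to a link that does not exist.

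Our second example defeats every estimator at power $1/2$. Take $\gamma=1$ and $p(z)=(1-z)(1-2z)/3$, with one episode per block. In time order, agent 2 listens to agent 3 with weights $(1,0,\frac13)$ or $(1,1,0)$. Laws 0 and 1 give $\overline A_{13}=0$ and $\overline A_{13}=1/18$, yet their snapshot laws agree for every $\mathbf u$. Formula (7) returns the correct matrix in both examples.

## VI. Conclusions

We have determined how far the Social Radar depends on interactions being independent over time. Without that assumption, finitely many steady powers reveal only reachability. A continuum of powers reveals the mean trust matrix, with the exact sample exponent $\pi/\arcsin(\epsilon/(2-\epsilon))$. Coded pulses reduce the exponent to 2, so it is enough to time the probes and leave the observations untimed.

Two questions remain. One is the exact logarithmic factor in Theorem III.3. The other concerns unknown trust in the probes, for which Theorem IV.1 gives the graph exactly but the weights only within factors depending on $b$.

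## Appendix

### A. Proof of Lemma III.5

On the strip $|\mathrm{Im}\,\tau|<\pi/2$ we have $\mathrm{Re}\cosh\tau>0$. Therefore
$$z(\tau)=\frac{\cosh\tau-w}{\cosh\tau+w}$$
maps the strip into the unit disk. It maps $\mathbb R$ onto $[1-\epsilon,1)$, and $z(i\theta)=0$.

Let $g(\tau)=F(z(\tau))$ and write $\tau=x+iy$. Using
$$|1-z|=\frac{2w}{|\cosh\tau+w|},\qquad 1-|z|^2=\frac{4w\,\mathrm{Re}\cosh\tau}{|\cosh\tau+w|^2},$$
we obtain
$$|g(\tau)|\le\frac{2|1-z|}{1-|z|^2}=\frac{|\cosh\tau+w|}{\cosh x\,\cos y}\le\frac2{\cos y}.\tag{9}$$

Consider the kernel
$$\Psi(\tau)=\frac{\sin(i\lambda\theta)}{\sin(\lambda\tau)}\cdot\frac{e^{-(\tau-i\theta)^2}}{\tau-i\theta}.$$
It has residue 1 at $i\theta$. Its other poles are $\tau_l=\pi l/\lambda$, with residues
$$\psi_l=\frac{(-1)^l\sin(i\lambda\theta)\,e^{-(\tau_l-i\theta)^2}}{\lambda(\tau_l-i\theta)}.$$
Set $z_l=z(\tau_l)$ and $\beta_l=-\mathrm{Re}\,\psi_l$. Since $\sum_le^{-\tau_l^2}\le1+\lambda/\sqrt\pi$,
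$$\|\beta\|_1\le\frac{e^{\theta^2}\sinh(\lambda\theta)}{\lambda\theta}\sum_le^{-\tau_l^2}\le Ce^{\lambda\theta}.$$

Now integrate $\Psi g$ around the rectangle with horizontal sides $y=\pm(\pi/2-1/\lambda)$ and vertical sides $x=\pm\pi(J+\frac12)/\lambda$, where $J\in\mathbb N$. By (9), $|g|\le\pi\lambda$ on this rectangle. On the vertical sides $|\sin\lambda\tau|\ge1$, so their contribution vanishes as $J\to\infty$. On the horizontal sides,
$$|\tau-i\theta|\ge\varphi/2,\qquad |\sin\lambda\tau|\ge\sinh(\lambda\pi/2-1),\qquad |e^{-(\tau-i\theta)^2}|\le e^{\pi^2-x^2}.$$
The residue theorem gives
$$\Big|g(i\theta)+\sum_l\psi_l\,g(\tau_l)\Big|\le\frac{C\lambda\sinh(\lambda\theta)}{\sinh(\lambda\pi/2-1)}\le C\lambda e^{-\lambda\varphi}.$$
The values $g(i\theta)=F(0)$ and $g(\tau_l)=F(z_l)$ are real. Taking real parts proves the lemma. **Q.E.D.**

### B. Proof of Lemma III.6

The function $\cosh$ maps the strip $|\mathrm{Im}\,\tau|<\pi/2$ onto the right half-plane, identifying only $\tau$ with $-\tau$. Hence $T(\cosh\tau)=\cos(\lambda\tau)$ defines a function $T$ on the half-plane. It is bounded by $e^{\lambda\pi/2}$ and analytic away from 1, so it is analytic at 1 too. It is real on $(0,\infty)$ and satisfies $|T|\le1$ on $[1,\infty)$. For $0<v<1$ we have $T(v)=\cosh(\lambda\arccos v)$.

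Put $\zeta=1-1/\lambda$ and
$$w_\lambda=\frac{1-\zeta(1-\epsilon)}{1+\zeta(1-\epsilon)},\qquad f(z)=e^{-\lambda\pi/2}\,T\Big(w_\lambda\frac{1+z}{1-z}\Big)=\sum_{k\ge0}f_kz^k .$$
Then $|f|\le1$ on the unit disk, so the real coefficients satisfy $\sum_kf_k^2\le1$. Also $|f|\le e^{-\lambda\pi/2}$ on $[\zeta(1-\epsilon),1)$. Since $w\le w_\lambda\le w_2<1$ and $w_\lambda-w\le2/\lambda$,
$$f(0)\ge\tfrac12e^{-\lambda\arcsin w_\lambda}\ge ce^{-\lambda\varphi}.$$

Let $q(z)=\sum_{k<L}f_k\zeta^kz^k$. By Cauchy–Schwarz, the absolute values of its coefficients sum to at most $(1-\zeta^2)^{-1/2}\le\sqrt\lambda$. For $|z|\le1$,
$$|q(z)-f(\zeta z)|\le\lambda\zeta^L\le\lambda e^{-3\lambda}\le e^{-\lambda\pi/2}.$$
Thus $|q|\le2e^{-\lambda\pi/2}$ on $[1-\epsilon,1]$. The polynomial $p(z)=(1-z)q(z)/(2\sqrt\lambda)$ is admissible and satisfies both bounds. **Q.E.D.**

### C. Proof of Lemma III.7

Let $P_j$ be the law of the whole experiment under system $j$. The chain rule gives $\mathrm{KL}(P_j\|P_0)\le NK$, also for adaptive probes.

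Let $E_j$ be the event that the radar outputs the graph of system $j$. These events are disjoint and $P_0(E_0)\ge2/3$. So $P_0(E_j)\le1/(3m)$ for some $j\ge1$, while $P_j(E_j)\ge2/3$. By data processing,
$$NK\ge\tfrac23\log(2m)-\tfrac13\log3=\tfrac13\log\frac{4m^2}{3}\ge\tfrac1{20}\log(5m)\ge\tfrac1{20}\log n .$$
**Q.E.D.**
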